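# Admissibility Requires Adaptation: A Stein Paradox for Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the normal linear model an optimal design, fixed in advance, is minimax among all sequential experiments. This model is therefore regarded as one in which adaptation has nothing to offer. This work shows otherwise. With three or more parameters, every minimax combination of an *a priori* design and an estimator is strictly dominated, at every parameter value, by a procedure that chooses a single run adaptively. This holds for approximate designs on every compact design space, and for exact designs on smooth regions when no run has leverage one. For exact designs on other spaces it holds, in large samples, for every minimax estimator that improves appreciably on least squares. With two treatments, the sample means from an optimal design are admissible if and only if the total sample size is even.

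## 1. Introduction

The classical theory of optimal design was built for the linear model with normal errors [Kiefer and Wolfowitz (1959)]. Its designs are *a priori*, meaning that every run is specified before any response is seen. The restriction appears harmless. The information matrix does not involve the parameter, and no sequential experiment has a smaller maximum risk than least squares with an optimal design.

Lane (2022) questioned whether *a priori* designs suffice. He used ancillary statistics to steer the experiment, and showed that this reduces the second order term of a lower bound on the variance. The reduction is proportional to the squared statistical curvature of the errors. It vanishes for normal errors, so the model on which design theory rests remained an exception.

This work shows that adaptation is required in that model as well. The comparison is between actual risks at a finite sample size, and it allows all estimators. The starting point is the inadmissibility of least squares for three or more parameters [Stein (1956)]. The accepted remedy is to keep the design and use an admissible minimax estimator [Strawderman (1971), Alam (1973), Berger (1976)]. It is shown here that the remedy fails once the design is counted as part of the decision. No choice of estimator makes an *a priori* design both minimax and admissible, under the conditions of Section 4.

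### 1.1. Adaptive Designs and Admissibility

Natarajan and Strawderman (1985) gave two-stage shrinkage rules that improve on the sample mean in both risk and sample size. Their comparator is already inadmissible without adaptation. Rosenman and Hunter (2026) proposed a greedy adaptive allocation for particular shrinkage estimators and demonstrated its gains by simulation. These are the closest works to the present one. Neither gives a dominance result that covers every estimator available to an *a priori* design.

Inadmissibility of non-sequential procedures is known for other objectives. Brown, Cohen and Strawderman (1979) treated fixed sample size tests. Imbens, Qin and Wager (2025) showed that completely randomized trials with at least three arms are inadmissible for selecting the best arm, in terms of a large deviation exponent. Quadratic loss has the special feature that normal priors make *a priori* designs exactly Bayes. Hence some *a priori* procedures are admissible, and the question is whether any of them is minimax.

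### 1.2. Summary of the Contributions

Section 2 states the minimax bound and gives an explicit adaptive rule that dominates two sample means. Section 3 defines the adaptive designs used in this work, which alter only one run.

Section 4 contains the main result: with at least three parameters such a design dominates every minimax *a priori* procedure. For prediction loss with $p$ parameters, the risk at a suitable point can be divided by almost $p/2$ while being reduced everywhere else. The same section treats exact designs on arbitrary spaces, one or two parameters, and random designs. Examples are in Section 5 and the proofs are in Section 7.

The proofs use the Bayes representation of Brown (1971) and the necessary condition for admissibility of Stein (1955). The main new ingredient is a rigidity theorem for the posterior covariance matrix, obtained from the complex zeros of the marginal density.

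## 2. Lower Bounds on Risk

Let the design space $\mathscr X\subset\mathbb R^p$ be compact and span $\mathbb R^p$. An experiment consists of $N$ runs with responses
$$
y(j)=z(j)^T\theta+\varepsilon(j),\qquad j=1,\dots,N,
$$
where $\theta\in\mathbb R^p$ and the errors are independent $N(0,1)$ variables.

**Definition 1.** In the *exact* setting, $N=n\ge p$ and $z(j)=x(j)\in\mathscr X$. In the *approximate* setting, $N$ is any finite number and $z(j)=w(j)^{1/2}x(j)$, where $x(j)\in\mathscr X$, $w(j)\ge0$ and $\sum_jw(j)=n$.

A weight $w(j)$ is the precision, or share of the sample, given to run $j$. A *procedure* chooses each $z(j)$ using the earlier runs and responses, and then reports an estimate $\tilde\theta$. Both choices may be randomized. The procedure is *a priori* if the $z(j)$ are constants. Write
$$
M=\sum_jz(j)z(j)^T,\qquad S=\sum_jz(j)y(j).
$$
For every procedure the likelihood ratio of $\theta$ to $0$ is $\exp(S^T\theta-\theta^TM\theta/2)$.

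Fix a positive definite matrix $L$ and let $|a|_L^2=a^TLa$. The risk is $R(\theta)=\mathrm E_\theta|\tilde\theta-\theta|_L^2$. A procedure is *admissible* if no procedure in the same setting has a risk that is nowhere larger and somewhere smaller. The attainable matrices $M$ form a compact set. Let
$$
\rho=\min_M\operatorname{tr}(LM^{-1}),
$$
where the trace is infinite for singular $M$. A design attaining $\rho$ is *optimal*; for $L=I$ this is $A$-optimality. The following is well known.

**Proposition 1.** *Every procedure has $\sup_\theta R(\theta)\ge\rho$. If the design is chosen independently of the responses, equality requires it to be optimal with probability one.*

*Proof.* Under the prior $N(0,I/\epsilon)$ the Bayes risk is at least $\mathrm E\operatorname{tr}\{L(M+\epsilon I)^{-1}\}$. Let $\epsilon\downarrow0$, using compactness for the first claim and monotone convergence for the second. $\square$

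Least squares with an optimal design has constant risk $\rho$. Thus a procedure is *minimax* exactly when $R\le\rho$.

### 2.1. Illustrative Setting

Consider two treatments, so that $\mathscr X$ consists of the two coordinate vectors, with $L=I$ and $n=2k+1\ge3$. Then $\rho=1/k+1/(k+1)$. For a fixed design the sample means are admissible [Stein (1956)].

**Proposition 2.** *Take $k$ observations on each treatment. Assign the last observation to the treatment whose sample mean is larger in absolute value, and report the two final sample means. The risk is*
$$
\rho-\frac{2(2k+1)}{\pi k(k+1)^2}\,e^{-k|\theta|^2/2}.
$$

*Proof.* Let $\bar y_i$ be the first stage means, $e_i=\bar y_i-\theta_i$, and $I$ the selected treatment. Given the first stage, the expected loss is
$$
e_1^2+e_2^2-\frac{2k+1}{(k+1)^2}e_I^2+\frac1{(k+1)^2}.
$$
Moreover $2e_I^2=e_1^2+e_2^2+g_+g_-$, where $g_\pm=(e_1\pm e_2)\operatorname{sgn}(\bar y_1\pm\bar y_2)$. The variables $g_\pm$ are independent, with means $2(\pi k)^{-1/2}\exp\{-k(\theta_1\pm\theta_2)^2/4\}$. Hence $\mathrm Ee_I^2=1/k+2(\pi k)^{-1}e^{-k|\theta|^2/2}$, and the formula follows. $\square$

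For $n=3$ the reduction at $\theta=0$ is 32%. The example depends on a tie between two optimal designs. With three or more parameters no tie is needed.

## 3. One-Run Adaptive Designs

**Definition 2.** A *one-run adaptation* of an *a priori* design withholds one run and performs the others. It then uses their responses to choose, possibly at random, between the withheld run and one fixed alternative of the same weight. Any estimator may follow. In the approximate setting a run may first be split into two runs at the same point.

The reason to expect a gain is as follows. An estimator that is admissible for its design is a posterior mean under a possibly improper prior. If $\Sigma$ is the posterior covariance matrix, a small additional run at $x$ reduces the expected loss at the rate $x^T\Sigma L\Sigma x$. Under a non-normal prior $\Sigma$ depends on the data, so the best last run should depend on the data too.

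This reasoning is not a proof, because the rates may remain equal at all design points. For two equally sampled treatments and $L=I$, they do so under every prior that makes $\theta_1+\theta_2$ and $\theta_1-\theta_2$ independent. The main task is to show that no minimax estimator other than least squares can maintain such a balance.

In the exact setting weight cannot be moved in small amounts, but points sometimes can. Call $v$ a *free direction* at $x$ if some differentiable curve $c:(-1,1)\to\mathscr X$ has $c(0)=x$ and $c'(0)=v$. A *plane* means a two-dimensional linear subspace of $\mathbb R^p$.

**Condition 1.** (1) $x(j)^TM^{-1}x(j)<1$ for all $j$. (2) There are finitely many planes $W_1,\dots,W_K$ such that $\bigcup_k(W_k+iW_k)$ contains every $\zeta\in\mathbb C^p$ satisfying
$$
\{\zeta^Tx(j)\}\{\zeta^Tv\}=0\quad\text{for all $j$ and all free directions $v$ at $x(j)$.}
$$

Part (1) holds for every optimal design when $n$ is large, because $x^TM^{-1}x\le\rho\,x^TL^{-1}x$ and $\rho=O(1/n)$. Part (2) is verified for standard models in Section 5.

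## 4. Main Result

For an optimal design with information matrix $M$, and $p\geq 3$, define
$$
\Lambda=M^{-1/2}LM^{-1/2},\qquad \kappa=(p-2)^2\,\mathrm E\big[1/(G^T\Lambda^{-1}G)\big],\qquad G\sim N(0,I).
$$
A set has *density zero* if its outer measure within the ball of radius $r$ about the origin is $o(r^p)$.

**Theorem 1.** *Let $p\ge3$ and let $R$ be the risk of any minimax a priori procedure. In the exact setting assume that its design satisfies Condition 1. In the approximate setting no assumption is made. Then some one-run adaptation of the design has risk $R'$ satisfying*
$$
R'(\theta)<R(\theta)\quad\text{for all }\theta\in\mathbb R^p.
$$
*Moreover, for each $0<c<\kappa$ and every $\theta_0$ outside a set of density zero, it can be chosen so that $R'(\theta_0)\le R(\theta_0)-c$ as well.*

See Section 7.1 for the proof. If $L$ is proportional to $M$, so that the loss is the prediction error at the design points, then $\kappa=(1-2/p)\rho$. The ratio $R'(\theta_0)/R(\theta_0)$ can then be brought below any number exceeding $2/p$. This is so even if, with the original design, the estimator cannot be improved at all.

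**Corollary 1.** *In the exact setting an admissible minimax procedure exists. If $p\ge3$ and all optimal designs satisfy Condition 1, then no such procedure is a priori.*

Existence follows from Lemma 1(2) in Section 7.1.

### 4.1. Exact Designs on Arbitrary Spaces

Condition 1 fails on a finite design space. Adaptation is nevertheless required for any estimator that achieves a fixed fraction of improvement over least squares.

**Theorem 2.** *Let $p\ge3$ and $\eta>0$. There is an $n_0=n_0(\mathscr X,L,\eta)$ such that, in the exact setting with $n\ge n_0$, the conclusions of Theorem 1 hold for every minimax a priori procedure with $R(\theta)\le(1-\eta)\rho$ for some $\theta$.*

Thus admissible minimax *a priori* procedures, when they exist, have $R/\rho\to1$ uniformly in $\theta$ as $n\to\infty$. The qualification involving $\eta$ cannot be removed.

**Proposition 3.** *Let $\mathscr X$ consist of the $p\ge5$ coordinate vectors, let $L=I$, and let $p$ divide $n$. In the exact setting some a priori procedure is minimax and admissible.*

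See Sections 7.2 and 7.4 for the proofs.

### 4.2. One or Two Parameters

**Theorem 3.** *Let $p\le2$ and suppose that all optimal designs have the same information matrix. Then least squares with an optimal design is admissible.*

See Section 7.3 for the proof. In the approximate setting the optimal information matrix is always unique, by strict convexity. Theorems 1 and 3 therefore give a complete answer there: **on any design space, an *a priori* procedure that is both minimax and admissible exists if and only if $p\le2$.**

In the exact setting, Theorem 3 and Proposition 2 show that, for two treatments and $L=I$, the sample means from an optimal design are admissible if and only if $n$ is even.

### 4.3. Extension to Randomized Strategies

Suppose the optimal information matrix is unique and a minimax procedure draws its design at random, independently of the responses. By Proposition 1, $M$ equals that matrix almost surely. Then $S\sim N(M\theta,M)$ is sufficient, so any fixed optimal design followed by a function of $S$ has no larger risk. Theorems 1 and 2 therefore cover these random designs too.

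## 5. Examples

### 5.1. First Order Models on Smooth Regions

Suppose each point of $\mathscr X$ lies on a $C^1$ submanifold of dimension at least $p-2$ contained in $\mathscr X$. This includes first order models, with or without an intercept, on any region with a $C^1$ boundary.

The points of an optimal design span $\mathbb R^p$, so a nonzero $\zeta$ has $\zeta^Tx(j)\ne0$ for some $j$. If $\zeta$ satisfies the equations in Condition 1(2), it annihilates the tangent space at this $x(j)$. The orthogonal complement of that space has dimension at most two. Hence Condition 1(2) holds.

For the unit ball with $L=I$, the optimal designs have $M=(n/p)I$, so Condition 1 holds whenever $n>p$. At every such sample size, an exact *a priori* procedure that is minimax and admissible exists if and only if $p\le2$.

### 5.2. Polynomial Regression

Let $x=(1,t,\dots,t^{p-1})^T$ for $t\in[-1,1]$ and $3\le p\le6$. An optimal design has at least $p-2$ distinct interior points $t_1,\dots,t_{p-2}$. Identify $\zeta$ with a polynomial $P$. The equations in Condition 1(2) require $P(t_i)=0$ or $P'(t_i)=0$ for each $i$.

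Each of the finitely many choices gives $p-2$ real linear constraints. If at most two involve $P'$, they are independent by Hermite interpolation. Otherwise at most one involves $P$, and independence follows by first interpolating $P'$ and then choosing the constant term. Each solution space is therefore a complexified plane. Condition 1(2) holds for polynomial regression of degrees two to five.

### 5.3. Factorial Designs and Treatment Comparisons

For a factorial experiment or a comparison of treatments, $\mathscr X$ is finite. If $p\geq3$, Theorem 1 applies in the approximate setting and Theorem 2 in the exact setting. For instance, take $p$ equally replicated treatments, $L=I$, and any fixed admissible minimax estimator of a standardized normal mean vector. For all large $n$ this procedure is dominated by one in which only the last subject is assigned adaptively.

## 6. Discussion

Minimaxity explains why optimal designs for the normal linear model can be fixed in advance. This work shows that the explanation does not survive the additional requirement of admissibility. The threshold is three parameters, as in Stein's theorem, but here changing the estimator does not resolve the difficulty. The result complements that of Lane (2022), where the responses are useful for design through their residuals. Here they are useful through the estimate itself, because the precision of a shrinkage estimator depends on where the estimate falls.

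The results have limitations. Apart from Proposition 2, the dominating procedures are obtained by a separation argument and are not explicit. The large reduction in Theorem 1 concerns one point, typically far from the original shrinkage target, and the reduction elsewhere may be very small. The error variance is assumed known. Finding an explicit admissible minimax adaptive procedure for $p\ge3$ remains open.

## 7. Technical Details

Throughout, $\phi$ is the standard normal density on $\mathbb R^p$ and $C$ is a constant that may change from line to line.

### 7.1. Proof of Theorem 1

#### 7.1.1. Reduction to a Bayes estimator

The first lemma is a form of the argument of Stein (1955).

**Lemma 1.** *Let $\mathscr D$ be a compact set of designs with $N$ runs, and let $\mathscr C$ be the class of procedures whose realized design lies in $\mathscr D$. Let a member of $\mathscr C$ have everywhere finite risk $R$.*

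1. *$R$ is continuous.*
2. *If $R$ is bounded, some member that is admissible within $\mathscr C$ has risk at most $R$.*
3. *Fix $\theta_0$ and $c>0$. Either some member has $R'\le R$ and $R'(\theta_0)\le R(\theta_0)-c$, or there is a finitely supported measure $\nu$ with $\nu\{\theta_0\}=1$ such that $\int(R-R')\,d\nu\le c$ for every member with finite risk $R'$.*

*Proof.* Represent a procedure by the joint law $P$ of its runs, responses and estimate when $\theta=0$. Allow the estimate to equal $\infty$, with infinite loss, in the one-point compactification. The possible laws are those under which the design lies in $\mathscr D$ and each $y(j)$ is standard normal and independent of $z(1),\dots,z(j),y(1),\dots,y(j-1)$. They form a convex, weakly compact set. The risk
$$
R_P(\theta)=\int|\tilde\theta-\theta|_L^2\,e^{S^T\theta-\theta^TM\theta/2}\,dP
$$
is affine and lower semicontinuous in $P$.

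Since $M$ is bounded, the integrand for $\theta$ in a cube is dominated by a multiple of the sum, over the vertices, of the integrands and the likelihood ratios. This proves (1). For (2), minimize $\int R_P\,\phi$ over the compact set $\{P:R_P\le R\}$ and use (1).

For (3), put $r_0=R-c\mathbf 1_{\{\theta_0\}}$ and suppose no $P$ has $R_P\le r_0$. By compactness this already fails on a finite set $F\ni\theta_0$. The vectors in $\mathbb R^F$ lying above some $R_P|_F$ form a closed convex set that omits $r_0|_F$. Strict separation gives $\nu\ge0$ with $\int(R-R')\,d\nu<c\,\nu\{\theta_0\}$. Taking $R'=R$ shows $\nu\{\theta_0\}>0$, so $\nu$ can be normalized. $\square$

Reparameterize so that the given optimal design has $M=I$. Then $S\sim N(\theta,I)$, the loss matrix is $\Lambda$, and $\rho=\operatorname{tr}\Lambda$. By Lemma 1(2) and the Rao–Blackwell theorem, it suffices to treat a minimax estimator $\delta(S)$ that is admissible for this design.

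Let $\lambda$ be the smallest eigenvalue of $\Lambda$. For any vectors $e,g$,
$$
|e+\lambda\Lambda^{-1}g|_\Lambda^2-|e|_\Lambda^2\le\lambda(|e+g|^2-|e|^2).
$$
So an improvement under ordinary squared error yields one under $\Lambda$, and $\delta$ is admissible under ordinary squared error. By Stein (1956), $\delta$ is not the identity. Theorem 3.1.1 of Brown (1971) states that an admissible estimator of a normal mean equals, almost everywhere,
$$
\delta(s)=s+\nabla u(s),\qquad u=\log m,\quad m=\phi*\Pi,\tag{1}
$$
for a nonzero measure $\Pi$ with $m$ finite everywhere. Call any such measure a *minimax prior* if the estimator (1) has risk at most $\operatorname{tr}\Lambda$.

**Lemma 2.** *For a minimax prior, $|\nabla u|\le C$ and $\int e^{-A|\theta|}\,d\Pi\le Cm(0)$, where $A$ and $C$ depend only on $p$ and the condition number of $\Lambda$. With $U=\phi*u$ and $b=\nabla U$,*
$$
|b(\theta)|_\Lambda^2\le\mathrm E_\theta|\nabla u(S)|_\Lambda^2\le-2\operatorname{div}\{\Lambda b(\theta)\}.\tag{2}
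$$

*Proof.* The map $\delta$ is the gradient of a convex function. Hence, for $|s-\theta|\le1$,
$$
|\delta(s)-\theta|\ge(\delta(s)-\theta)^T(s-\theta)\ge\nabla u(\theta)^T(s-\theta).
$$
The right side is at least $|\nabla u(\theta)|/2$ on a set whose $N(\theta,I)$ probability is bounded below by a positive constant depending only on $p$. The bound on the risk thus bounds $\nabla u$. Then $m(s)\le m(0)e^{C|s|}$, and integrating $m$ against $e^{-(C+1)|s|}$ gives the bound on $\Pi$.

The posterior moment generating function of $\theta-s$ is $t\mapsto e^{|t|^2/2}m(s+t)/m(s)$, so $\nabla^2u$ is bounded too. The identity of Stein (1981) gives
$$
R(\theta)-\operatorname{tr}\Lambda=2\operatorname{div}\{\Lambda b(\theta)\}+\mathrm E_\theta|\nabla u(S)|_\Lambda^2.
$$
This and Jensen's inequality prove (2). $\square$

#### 7.1.2. The effect of the last run

For positive definite $M$ define
$$
Z(s,M)=\int e^{s^T\theta-\theta^TM\theta/2}\,\Pi(d\theta),\qquad\Sigma=\nabla_s^2\log Z,\qquad Q=\Sigma\Lambda\Sigma.
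$$
Withhold a run $z$ with $|z|<1$. The other runs have information $M_0=I-zz^T>0$ and sufficient statistic $T\sim N(M_0\theta,M_0)$. Given $T=t$, the expected posterior loss after a last run $a$, multiplied by $Z(t,M_0)$, is
$$
r(t,a)=\mathrm E\big[(Z\operatorname{tr}\Lambda\Sigma)(t+aY,\,M_0+aa^T)\big],\qquad Y\sim N(0,1).
$$
Call $\Pi$ *improvable* if $r(t,a)<r(t,z)$ for some $t$, some such $z$, and some alternative $a$ permitted by Definition 2.

The following formula is a known derivative of the minimum mean squared error [see Payaró and Palomar (2009)]:
$$
v^T\nabla_ar(t,a)=-2\,\mathrm E\big[(Z\,v^TQa)(t+aY,\,M_0+aa^T)\big].\tag{3}
$$
To verify it, put $F=|\nabla_sZ|_\Lambda^2/Z$. Up to a term free of $a$, $r$ equals $-\mathrm EF(t+aY,M_0+aa^T)$. Write $\partial_v$ for differentiation in $s$ along $v$, and $\dot F$ for differentiation in $M$ along $av^T+va^T$. Integration by parts in $Y$ shows that the derivative of $\mathrm EF$ is $\mathrm E[\partial_a\partial_vF+\dot F]$.

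Since $\dot Z=-\partial_a\partial_vZ$, the first order terms of the chain rule cancel. What remains is the Hessian of $(\alpha,\beta)\mapsto|\beta|_\Lambda^2/\alpha$, which gives $2Z(\Sigma a)^T\Lambda(\Sigma v)$. By Hölder's inequality all the integrands in $y$ are bounded by multiples of
$$
\int(1+|\theta|+|y|)^k\,e^{t^T\theta-\theta^TM_0\theta/2-(y-a^T\theta)^2/2}\,\Pi(d\theta)
$$
for a fixed $k$. The supremum of this over bounded $(t,a)$ is integrable in $y$, by Lemma 2. This justifies the calculation and shows that $r$ is continuous.

**Lemma 3.**

1. *In the exact setting, suppose $\Pi$ is not improvable. If $x$ is a design point with $|x|<1$ and $v$ is a free direction at $x$, then $v^TQ(s,I)x=0$ for all $s$.*
2. *Let $\Pi_k$ be minimax priors for $\Lambda_k\to\Lambda>0$, with $m_k(0)=1$ and $\Pi_k\to\Pi$ vaguely. Let $\epsilon_k\downarrow0$, $x_k\to x$ and $x_k'\to x'$. Withhold $z_k=\epsilon_k^{1/2}x_k$ and put $a_k=\epsilon_k^{1/2}x'_k$. If $r_k(t,z_k)\le r_k(t,a_k)$ for all $t$ and $k$, then $x^TQ(t,I)x\ge x'^TQ(t,I)x'$ for all $t$.*

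*Proof.* In (1), $r(t,\cdot)$ is minimized over $\mathscr X$ at $x$. By (3), $\mathrm E[(Zv^TQx)(t+xY,I)]=0$ for every $t$. Replace $t$ by $t+\tau x$, $\tau\in\mathbb R$, and use completeness of the normal location family.

In (2), Lemma 2 bounds $\int e^{-A|\theta|}\,d\Pi_k$ uniformly. Hence $Z_k$ and its derivatives converge locally uniformly to those of $Z$. Also $Z_k\|Q_k\|\le Ce^{2|s|^2}$ for $M\ge I/2$. Integrating (3) along the segment from $0$ to $a_k$, dominated convergence gives
$$
\epsilon_k^{-1}\{r_k(t,0)-r_k(t,a_k)\}\to Z(t,I)\,x'^TQ(t,I)x'.
$$
The same holds with $z_k$ and $x$ in place of $a_k$ and $x'$. $\square$

#### 7.1.3. Rigidity

**Lemma 4.** *Let $p\ge3$ and let $\Pi$ be a minimax prior. Suppose $\operatorname{tr}\{BQ(s,I)\}=0$ for all $s\in\mathbb R^p$ and all $B$ in a set $\mathscr B$ of real symmetric matrices. Suppose there are planes $W_1,\dots,W_K$ such that*
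$$
\{\zeta\in\mathbb C^p:\zeta^TB\zeta=0\text{ for all }B\in\mathscr B\}\subset\bigcup_k(W_k+iW_k).
$$
*Then $\delta(s)=s$.*

*Proof.* Write $Z(s)=Z(s,I)$. This is an entire function on $\mathbb C^p$, positive on $\mathbb R^p$, with $|Z(s)|\le Z(\operatorname{Re}s)\le Ce^{|s|^2}$. The function $Z^4\operatorname{tr}(BQ)$ is entire and vanishes on $\mathbb R^p$, so it vanishes identically.

*Step 1: normals to the zero set.* Each irreducible component $V$ of $\{Z=0\}$ is the closure of a connected component $V^\circ$ of its set of regular points [Chirka (1989), Section 5]. Near a point of $V^\circ$ write $Z=g^l$, with $g$ holomorphic and $\zeta=\nabla g\ne0$. As that point is approached, $g^2\Sigma\to-l\zeta\zeta^T$. Therefore
$$
(\zeta^T\Lambda\zeta)(\zeta^TB\zeta)=0\quad\text{for all }B\in\mathscr B.
$$
So at each point of $V^\circ$, either $\zeta^T\Lambda\zeta=0$ or $\zeta\in W_k+iW_k$ for some $k$. A connected complex manifold is not a finite union of proper analytic subsets. Hence one of these $K+1$ alternatives holds throughout $V^\circ$.

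*Step 2: the first alternative is impossible.* Suppose it holds. After a real linear change of variables, used only in this step, it reads $\zeta^T\zeta=0$. By continuity this holds at every regular point of $V$. Let $s_0$ minimize
$$
\Phi(s)=|\operatorname{Im}s|+\tfrac12(1+|\operatorname{Re}s|^2)^{1/2}
$$
over $V$. Since $V$ has no real point, $\Phi$ is smooth near $s_0$. Its differential there is $w\mapsto\operatorname{Re}(\eta^Tw)$, where $\eta=\alpha-i\beta$ with $\alpha,\beta$ real, $|\alpha|<1/2$ and $|\beta|=1$. In particular $\eta^T\eta\ne0$. A contradiction follows once $\eta$ is shown to be a limit of normals to $V$. The point $s_0$ may be singular, so this needs an argument.

Let $g$ be a square-free local equation of $V$ at $s_0$, and let $g_l(w)$ be the lowest homogeneous part of $g(s_0+w)$. By Hurwitz's theorem, each zero $w$ of $g_l$ is a limit, as $\tau\downarrow0$, of points $w_\tau$ with $s_0+\tau w_\tau\in V$. Minimality gives $\operatorname{Re}(\eta^Tw)\ge0$. The zero set of $g_l$ is invariant under complex scalars, so $\eta^Tw=0$ on it. Hence $g_l$ is a constant multiple of $(\eta^Tw)^l$.

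Take linear coordinates $(w',w_p)$ with $w_p=\eta^Tw$. By the Weierstrass preparation theorem, $V$ is locally the set of roots $w_p$ of a monic polynomial whose coefficients are holomorphic in $w'$. Its discriminant is not identically zero. All its roots are $o(|w'|)$, because $|w_p|^l\le C|w|^{l+1}$ on $V$.

Choose a closed ball $O\subset\mathbb C^{p-1}$ on which the lowest homogeneous part of the discriminant has no zero. For small $\tau$, the discriminant has no zero on $\tau O$. A root is then a holomorphic function on $\tau O$ of size $o(\tau)$. By Cauchy's estimate its gradient at the center tends to zero. The normals to $V$ at the corresponding regular points tend to $\eta$, as required.

*Step 3: a difference equation.* By Steps 1 and 2, each component $V$ has all its normals in one $W_k+iW_k$. Every $v\in W_k^\perp$ is then tangent to $V^\circ$. A complex line in direction $v$ through a point of $V^\circ$ lies in $V$ locally, and hence entirely. Thus $V+v=V$.

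Fix $v_k\in W_k^\perp$ for $k=1,\dots,K$. Let $Z_+$ and $Z_-$ be the products of $Z(s+\sum_{k\in J}v_k)$ over the subsets $J\subset\{1,\dots,K\}$ of even and odd size, respectively. For a component invariant under $v_k$, pair the subsets that differ only in $k$. This shows that $Z_+$ and $Z_-$ have the same zeros with the same multiplicities. So $Z_+/Z_-=e^q$ with $q$ entire.

On each complex line through the origin, $Z_\pm$ have order at most two. By Hadamard's factorization theorem, $q$ is a polynomial of degree at most two on every such line, and hence on $\mathbb C^p$.

Write $D_vf=f(\cdot+v)-f$. Since $\nabla\log Z(s)=s+\nabla u(s)$, the function $D_{v_1}\cdots D_{v_K}\nabla u$ is affine on $\mathbb R^p$. It is bounded, and so constant. Convolving with $\phi$ gives
$$
D_{v_1}\cdots D_{v_K}b\ \text{ is constant whenever each }v_k\in W_k^\perp.\tag{4}
$$

*Step 4: use of minimaxity.* Let $\mathscr H$ be the set of continuous vector fields $f$ for which there is a constant $C_f$ with
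$$
\int|f|^2\chi^2\le C_f\int|\nabla\chi|^2\quad\text{for all }\chi\in C_c^\infty(\mathbb R^p).
$$
This is a translation invariant linear space. By (2), $\int|b|_\Lambda^2\chi^2\le4\int\chi\,b^T\Lambda\nabla\chi$. The Cauchy–Schwarz inequality then gives $b\in\mathscr H$.

If $f\in\mathscr H$ is invariant under translations in $W^\perp$ for a plane $W$, then $f=0$. To see this, write $s=(s',s'')\in W\times W^\perp$, take $\chi=\chi_1(s')\chi_2(s''/r)$, and let $r\to\infty$. This gives $\int_W|f|^2\chi_1^2\le C_f\int_W|\nabla\chi_1|^2$. In a plane, logarithmic cutoffs equal one on any given disc and make the right side arbitrarily small.

The constant in (4) is therefore zero. So $D_{v_2}\cdots D_{v_K}b$ is invariant under $W_1^\perp$, and it is zero as well. Repeating this argument gives $b=0$. By completeness, $\nabla u=0$. $\square$

#### 7.1.4. From a Bayes improvement to dominance

**Lemma 5.** *Let $p\ge3$. If $\delta$ is minimax and admissible for its design, and $\Pi$ is improvable, then both conclusions of Theorem 1 hold.*

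*Proof.* Choose $z$, $a$ and a ball $O$ on which $r(t,a)<r(t,z)$. Let $\mathscr C$ be the class of one-run adaptations that choose between $z$ and $a$.

*Step 1: a reference procedure.* If $T\in O$, use the run $a$ and the posterior mean under $\Pi$. Otherwise proceed as before. Let $R_1$ be the resulting risk and put $\Delta=R-R_1$.

The new posterior mean grows at most linearly, being the gradient of a convex function of at most quadratic growth. The two procedures differ only when $T\in O$. Hence $\Delta$ is continuous and $|\Delta(\theta)|\le Ce^{-|\theta|^2/C}$. With $\gamma$ denoting the $N(0,M_0)$ law,
$$
\int\Delta\,d\Pi=\int_O\{r(t,z)-r(t,a)\}\,\gamma(dt)>0.\tag{5}
$$

*Step 2: a uniform inequality.* For a finitely supported $\nu\ne0$, put $m_\nu=\phi*\nu$ and $\psi=(m_\nu/m)^{1/2}$. With the original design, the $\nu$-integrated risk of $\delta$ exceeds that of the $\nu$-Bayes estimator by
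$$
\mathcal E(\nu)=\int|\nabla\log m_\nu-\nabla u|_\Lambda^2\,m_\nu=4\int|\nabla\psi|_\Lambda^2\,m.
$$
This representation is due to Brown (1971). Let $\langle s\rangle=(1+|s|^2)^{1/2}$ and $\omega=e^{-A\langle s\rangle}$. The claim is that, for a large fixed $A$ and all $\nu$,
$$
\int m_\nu\omega\le C\max\Big\{\mathcal E(\nu),\int\Delta\,d\nu\Big\}.\tag{6}
$$

Put $X=s/\langle s\rangle$. Since $\nabla u$ is bounded, $|\nabla m_\nu|\le m|\nabla\psi|^2+Cm_\nu$. The identity $\int\operatorname{div}(m_\nu\omega X)=0$ then gives
$$
A\int m_\nu\omega|X|^2\le C\int m_\nu\omega+C\mathcal E(\nu),
$$
with $C$ free of $A$. Outside the unit ball $|X|^2\ge1/2$. So, for $A$ large,
$$
\int m_\nu\omega\le C\int_{|s|\le1}m_\nu+C\mathcal E(\nu).\tag{7}
$$

If (6) fails, there are $\nu_k$ with $\int m_{\nu_k}\omega=1$, $\mathcal E(\nu_k)\to0$ and $\limsup\int\Delta\,d\nu_k\le0$. By the Poincaré inequality, a subsequence of $\psi_k$ converges locally in $L^2$ to a constant $c_0$. By (7), $c_0>0$.

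The integrals $\int e^{-A|\theta|}\,d\nu_k$ are bounded. Along a further subsequence, $\nu_k$ therefore converges vaguely to some $\nu$, and integrals of continuous functions with Gaussian decay converge. Thus $\phi*\nu=c_0^2m$, and uniqueness of Laplace transforms gives $\nu=c_0^2\Pi$. Then $\int\Delta\,d\nu_k\to c_0^2\int\Delta\,d\Pi>0$ by (5). This contradiction proves (6).

*Step 3: strict dominance.* Call $\theta_0$ *$c$-bad* if no member of $\mathscr C$ has $R'\le R$ and $R'(\theta_0)\le R(\theta_0)-c$. For such a point, Lemma 1(3) provides $\nu$ with
$$
\nu\{\theta_0\}=1,\qquad\mathcal E(\nu)\le c,\qquad\int\Delta\,d\nu\le c.\tag{8}
$$
By (6), $\int\phi(s-\theta_0)\omega(s)\,ds\le Cc$, which is false for small $c$.

So each point admits a member with $R'\le R$ and strict inequality at that point. By continuity the inequality is strict on a neighborhood. Countably many such neighborhoods cover $\mathbb R^p$. A mixture of the corresponding members has $R'<R$ everywhere.

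*Step 4: the size of the reduction.* It suffices to prove that the $c$-bad points have density zero for each $c<\kappa$. Strictness everywhere is then obtained by increasing $c$ slightly and mixing in the procedure of Step 3 with a small probability.

Let $q=2p/(p-2)$. The proof uses Hardy's inequality
$$
4\int|\nabla J|_\Lambda^2\ge(p-2)^2\int\frac{J^2}{s^T\Lambda^{-1}s},\tag{9}
$$
which holds when $J\in L^q$ and $\nabla J\in L^2$.

Put $h=e^{U/2}$, $B_r=\{s:s^T\Lambda^{-1}s\le r^2\}$ and $h_r=\min_{B_r}h$. The ratio $h^2/m$ is bounded above and away from zero. By (2), $\operatorname{div}(\Lambda\nabla h)\le0$. The mean value inequality on translates of $B_{3r}$ shows that the average of $h$ on $B_r$ is at most $3^ph_{2r}$. By (2) and the divergence theorem, the average of $\mathrm E_\theta|\nabla u(S)|^2$ over $\theta\in B_r$ is $O(1/r)$.

Also $h_r\to0$. Otherwise $m$ is bounded below, every $\psi$ belongs to the Sobolev space $H^1$, and (9) bounds $\mathcal E(\nu)$ away from zero over all $\nu$ with $\nu\{0\}=1$. Lemma 1(3), applied to the original design, would then make $\delta$ inadmissible for that design.

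Suppose the $c$-bad points do not have density zero. By Markov's inequality there are powers of two $r_k\to\infty$ and $c$-bad points $\theta_k\in B_{r_k}$ with
$$
m(\theta_k)^{1/2}\le Ch_{2r_k},\qquad\mathrm E_{\theta_k}|\nabla u(S)|^2\to0.
$$
Since $u$ is Lipschitz, the second relation implies $m(\theta_k+\cdot)/m(\theta_k)\to1$ locally uniformly.

Choose $\nu_k$ as in (8) for the point $\theta_k$, and let $\bar\psi_k(r)$ be the average of $\psi_k$ on $B_r$. By (6), $\bar\psi_k(1)\le C$. By (8) and the Sobolev–Poincaré inequality,
$$
\|\psi_k-\bar\psi_k(r)\|_{L^q(B_r)}\le C/h_r.
$$
It follows that $|\bar\psi_k(r)-\bar\psi_k(r/2)|\le Cr^{1-p/2}/h_r$. For $r=2^l$, summation gives
$$
h_r\bar\psi_k(r)\le Ch_r+C\sum_{i=1}^l2^{i(1-p/2)}\frac{h_r}{h_{2^i}}.
$$
The right side does not depend on $k$. It tends to zero as $l\to\infty$ by dominated convergence, because $h_r\downarrow0$ and each ratio is at most one.

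Set $J_k=m(\theta_k)^{1/2}\psi_k(\theta_k+\cdot)$. The preceding bounds with $r=2r_k$ give constants $e_k\to0$ such that $\|J_k-e_k\|_{L^q(B_{r_k})}\le C$. On every bounded set, (8) gives $\limsup4\int|\nabla J_k|_\Lambda^2\le c$ and $J_k^2\ge(1-o(1))\phi$.

A subsequence converges weakly in $H^1_{\rm loc}$ to a function $J\in L^q$ with $4\int|\nabla J|_\Lambda^2\le c$ and $J^2\ge\phi$. Now (9) gives $c\ge\kappa$, a contradiction. $\square$

#### 7.1.5. Completion of the proof

By Lemma 5 it remains to show that $\Pi$ is improvable. Suppose it is not.

In the exact setting, Lemma 3(1) gives the identities required by Lemma 4 for the matrices $B=x(j)v^T+vx(j)^T$. Condition 1(2) supplies the planes.

In the approximate setting, choose linearly independent design points $x_1,\dots,x_p$ of positive weight. An arbitrarily small weight can be moved from any one of them to any other. Normalize $m(0)=1$ and apply Lemma 3(2) with $\Pi_k=\Pi$. This gives
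$$
x_1^TQ(s,I)x_1=\dots=x_p^TQ(s,I)x_p\quad\text{for all }s.\tag{10}
$$
Take $\mathscr B=\{x_ix_i^T-x_1x_1^T:i\le p\}$. Its common null vectors satisfy $\zeta^Tx_i=\pm\zeta^Tx_1$ for all $i$. They lie on $2^{p-1}$ complexified real lines, so Lemma 4 again applies.

In both cases $\delta(s)=s$, which was excluded in Section 7.1.1. $\square$

### 7.2. Proof of Theorem 2

Suppose there are counterexamples along a sequence $n\to\infty$. Translating $\theta$, assume that $R_n(0)\le(1-\eta)\rho_n$. The reduction in Section 7.1.1 preserves this inequality and gives minimax priors $\Pi_n$, normalized by $m_n(0)=1$. By Lemma 5 none of them is improvable.

Replicating $p$ independent points shows that $n\rho_n$ is bounded. Hence the original matrices $M_n/n$ lie in a compact set of positive definite matrices. By the Cauchy–Binet formula, each design contains $p$ points whose determinant is bounded away from zero.

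Multiply the loss by $n$ and pass to a subsequence. Then $\Lambda_n\to\Lambda>0$, and the selected runs have standardized form $n^{-1/2}x_{n,i}$, with $x_{n,i}\to x_i$ and $x_1,\dots,x_p$ linearly independent. By Lemma 2 it may also be assumed that $\Pi_n\to\Pi$ vaguely, with $m(0)=1$ and $\nabla u_n\to\nabla u$ pointwise and boundedly.

The risks converge. Thus $\Pi$ is a minimax prior for $\Lambda$ whose estimator has risk at most $(1-\eta)\operatorname{tr}\Lambda$ at zero. Lemma 3(2) with $\epsilon_n=1/n$ gives (10). Lemma 4 then gives $\delta(s)=s$, whose risk is $\operatorname{tr}\Lambda$. This is a contradiction. $\square$

### 7.3. Proof of Theorem 3

The proof follows the method of Blyth (1951). Consider an integrable prior density $e^f$ with $\nabla^2f$ bounded. For any procedure, put $H=\mathrm E[\nabla^2f(\theta)\mid\text{data}]$. If the posterior has a finite second moment, integration by parts shows that its Fisher information for location is $M-H$. The Cramér–Rao inequality gives
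$$
\mathrm E\big[|\tilde\theta-\theta|_L^2\mid\text{data}\big]\ge\operatorname{tr}\{L(M-H)^{-1}\}.\tag{11}
$$
Otherwise the posterior loss is infinite, and the lower bounds below are trivial.

Let $\ell=\log(1+|\theta|^2)$ and $f_k=-\ell^2/k^2$. Then
$$
|\nabla f_k|^2\le16\ell^2k^{-4}e^{-\ell},\qquad\|\nabla^2f_k\|\le(8+4\ell)k^{-2}e^{-\ell}.
$$
For $p=2$, radial integration has element $\pi e^\ell\,d\ell$. Hence, for $p\le2$,
$$
\int|\nabla f_k|^2e^{f_k}\to0,\qquad\int\|\nabla^2f_k\|e^{f_k}\le C,\qquad\sup_\theta\|\nabla^2f_k\|\to0.
$$

Let $M_*$ be the optimal information matrix, put $\Gamma=M_*^{-1}LM_*^{-1}$, and fix $\eta>0$. For $M$ in a small neighborhood of $M_*$, convexity bounds the right side of (11) below by
$$
\operatorname{tr}(LM^{-1})+\operatorname{tr}(M^{-1}LM^{-1}H)\ge\rho+\operatorname{tr}(\Gamma H)-\eta\|H\|.
$$
For attainable $M$ outside that neighborhood, uniqueness and compactness show that the right side of (11) exceeds $\rho$ by a fixed amount when $k$ is large. The last bound therefore holds for all attainable $M$.

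Averaging and integrating by parts, every risk function $R'$ satisfies
$$
\int(\rho-R')e^{f_k}\le\int|\nabla f_k|_\Gamma^2\,e^{f_k}+C\eta
$$
for large $k$. Suppose $R'\le\rho$. Let $k\to\infty$ and then $\eta\to0$. Fatou's lemma gives $\int(\rho-R')\,d\theta=0$, so $R'=\rho$ by Lemma 1(1). $\square$

### 7.4. Proof of Proposition 3

Rescale so that the balanced design has $M=I$ and $\rho=p$. Use a truncated version of a prior of Strawderman (1971). Let $\theta\mid\tau\sim N(0,I/\tau)$, where $\lambda=\tau/(1+\tau)$ has density proportional to $\lambda^{-1/2}$ on $(0,\lambda_0)$. Put $\tau_0=\lambda_0/(1-\lambda_0)$.

The Bayes estimator for the balanced design is $\{1-g(|s|^2)/|s|^2\}s$, where $g(t)$ is the mean of a $\chi^2_{p+1}$ variable conditioned to be less than $\lambda_0t$. Baranchik (1970) showed that an estimator of this form is minimax if $g$ is nondecreasing and $0\le g\le2(p-2)$. These conditions hold because $p+1\le2(p-2)$.

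The prior density $e^f$ satisfies
$$
\nabla^2f=-\mathrm E[\tau\mid\theta]\,I+\operatorname{Var}[\tau\mid\theta]\,\theta\theta^T.
$$
Given $\theta$, the density of $\tau|\theta|^2$ is a $\chi^2_{p+1}$ density times a nonincreasing factor. Hence $|\theta|^2\mathrm E[\tau\mid\theta]\le p+1$, and $\|\nabla^2f\|\le\epsilon:=(p+1)\tau_0$.

A density whose negative logarithm has Hessian at least $cI$ has covariance at most $I/c$ [Brascamp and Lieb (1976)]. So the posterior loss after the balanced design is at most $p/(1-\epsilon)$. After any other allocation it is at least $\operatorname{tr}(M+\epsilon I)^{-1}$, by (11). There are finitely many other allocations, each with $\operatorname{tr}M^{-1}>p$. For small $\lambda_0$, all these lower bounds therefore exceed $p/(1-\epsilon)$.

Consider the first moment at which a procedure would give some treatment more than $n/p$ observations. Completing the balanced design instead lowers its conditional Bayes risk. For a procedure that always ends balanced, $(\theta,S)$ has the same joint law as under the *a priori* design.

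The *a priori* procedure is thus Bayes among all procedures. Its Bayes risk is finite and the prior has a positive density, so it is admissible by Lemma 1(1). $\square$
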